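\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bth}{\vartheta}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Loss}{\mathfrak{L}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Generalization Bound\\
for the Two-Scale Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Datres, Leonardi, Figalli
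and Sutter for the two-scale effective dimension (2sED). It consists in applying
Hoeffding's inequality on a uniform grid and raising the resulting estimate to
the power $\zeta$, the meso-scale exponent of the 2sED. No covering by Fisher
balls is needed, and no regularity of the Fisher matrix is used. The constants
are explicit, the restriction $\zeta\ge 2/3$ disappears, and the exponent $3/8$
in the rate improves to the optimal value $1/2$.
\end{abstract}

\section{Introduction}

A complexity measure for a learning model is usually supported by a
generalization bound, that is, by an estimate of the gap between population risk
and empirical risk in which the measure appears. The classical examples are the
VC dimension \cite{vapnik} and the Rademacher complexity \cite{bartlett}. A more
recent family of measures, the effective dimensions, is built from the Fisher
information matrix of the model \cite{berezniuk,abbaspower,abbaslocal}.

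Datres, Leonardi, Figalli and Sutter \cite{datres} added to this family the
\textit{two-scale effective dimension} $d_\zeta(\e)$, which is designed for
models whose Fisher matrix may be degenerate. Their main result
\cite[Theorem 5.1]{datres} states that, with $n$ samples and
$\e_n=(\log n/(\gamma n))^{3/8}$, the generalization error reaches $C\e_n$ with
probability at most $H\e_n^{-d_\zeta(\e_n)}n^{-K/\gamma}$, for explicit constants
$C,H,K$.

At first sight a uniform grid cannot give such a bound. For a model with $d$
parameters, a grid of mesh $\e$ has about $\e^{-d}$ points, whereas $d_\zeta(\e)$
can be smaller than $d$. Two observations remove this obstacle:
\begin{itemize}
\item[(O1)] a probability that is at most $x$ is also at most $x^\zeta$, for
every $0<\zeta<1$;
\item[(O2)] the inequality $d_\zeta(\e)\ge\zeta d$ holds for every model.
\end{itemize}
By (O1), the factor $\e^{-d}$ can be replaced by $\e^{-\zeta d}$ at the price of
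multiplying $K$ by $\zeta$. By (O2), this is enough.

\medskip\noindent
\textbf{Our contributions.} We use these observations to prove
\cite[Theorem 5.1]{datres} in a stronger form and under fewer hypotheses, see
Theorem \ref{thm:main}. The proof takes about half a page, and Hoeffding's
inequality is the only result that it quotes. The same argument gives the optimal
exponent in the rate (Remark \ref{rem:rate}) and allows the constant $C$ to be
prescribed (Remark \ref{rem:constants}). It also shows that, at the original rate,
the factor containing the 2sED can be dropped (Remark \ref{rem:nofactor}).

\section{Related works}

The effective dimension was introduced in \cite{berezniuk}. Generalization bounds
for it were proved in \cite{abbaspower,abbaslocal} for Fisher matrices of full
rank with a Lipschitz logarithm, an assumption that \cite{datres} removes. The
only proof of \cite[Theorem 5.1]{datres} that we know is the original one, which
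has three stages. It first raises the small eigenvalues of the Fisher matrix to a
threshold and compares the resulting norms at nearby parameters
\cite[Lemma B.1]{datres}. It then cuts the parameter space into cubes of side
$\e^\zeta$ and covers each cube by boxes aligned with a local eigenbasis
\cite[Lemma B.2]{datres}. Finally, it bounds the oscillation of both risks on each
Fisher ball, which calls for a further concentration estimate for a reweighted
empirical Fisher form \cite[Lemma B.3]{datres}. We use none of these lemmas. A
different bound based on the Fisher geometry, in terms of a Gaussian width at a
fixed parameter, is given in \cite{ky}.

Both of our tools are old. The combination of a net, a union bound and an
exponential inequality (Lemma \ref{lem:grid}) is standard in learning theory, see
for instance \cite{cucker,shalev}. Its closest relative in the present context is
\cite[Supplementary Information, Lemma 2]{abbaspower}, which is stated with Fisher
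covering numbers. Raising a union bound to a power in $(0,1]$ is known in
information theory as Gallager's $\rho$-trick \cite{gallager}. What we add is the
remark that, because of (O2), these two tools suffice for the 2sED bound.

\section{Preliminaries}

We keep the setting of \cite{datres}. The data $(X_i,Y_i)$, $i=1,\dots,n$, are
independent, with a common density $p(x,y)$ on a product of Borel sets
$\cX\times\cY\subset\R^{d_{in}}\times\R^{d_{out}}$. A \textit{statistical model}
is a family of densities $p_\bth(x,y)=p_\bth(y|x)\,p(x)$ indexed by
$\bth\in\Theta$. As in \cite[Section 5]{datres}, the parameter space is
$\Theta=[0,1]^d$. It carries a probability measure, with expectation $\E_\bth$.
The \textit{Fisher information matrix} is the positive semidefinite matrix
\[
F(\bth):=\E_{(x,y)\sim p_\bth}\big[\nabla_\bth\log p_\bth(x,y)\otimes
\nabla_\bth\log p_\bth(x,y)\big].
\]
For a \textit{loss function} $\Loss:[0,\infty)^2\to[0,\infty)$ we write
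$\ell_\bth(x,y):=\Loss(p_\bth(y|x),p(y|x))$. The \textit{population risk}, the
\textit{empirical risk} and the \textit{generalization error} are
\[
R(\bth):=\E_{(x,y)\sim p}[\ell_\bth(x,y)],\qquad
R_n(\bth):=\frac1n\sum_{i=1}^n\ell_\bth(X_i,Y_i),\qquad
\Delta_n:=\sup_{\bth\in\Theta}|R(\bth)-R_n(\bth)|.
\]

\section{The two-scale effective dimension}

\begin{definition}[{\cite[Definition 4.1]{datres}}]\label{def:2sED}
Put $\hat F:=d\,F/\E_\bth[\Tr F(\bth)]$, with $\hat F:=0$ if the denominator
vanishes. For $0<\e<1$ and $0\le\zeta<1$, the \textit{two-scale effective
dimension} is
\[
d_\zeta(\e):=\zeta d+(1-\zeta)\,
\frac{\log\E_\bth\big[\det\big(I_d+\e^{\zeta-1}\hat F(\bth)^{1/2}\big)\big]}
{|\log(\e^{\zeta-1})|}\,.
\]
\end{definition}

Since $\hat F(\bth)^{1/2}$ is positive semidefinite, the determinant is at least
$1$. Hence
\begin{equation}\label{eq:lower}
d_\zeta(\e)\ge\zeta d\,.
\end{equation}
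No other property of the 2sED enters the proof of the theorem.

\section{Generalization bounds}

The hypotheses of \cite[Theorem 5.1]{datres} are the following:
\begin{itemize}
\item[(i)] $p_\bth(y|x)$ is a $C^{1,1}$ function of $\bth$, uniformly in $(x,y)$;
\item[(ii)] $p(x,y)$ and all the $p_\bth(x,y)$ take values in a fixed interval
$[\alpha_1,\alpha_2]\subset(0,\infty)$;
\item[(iii)] $\bth\mapsto F(\bth)$ is $L$-Lipschitz in the Frobenius norm;
\item[(iv)] $\Loss$ is $\Lambda$-Lipschitz and $0\le\Loss\le 2b$, where
$\Lambda,b>0$;
\item[(v)] $2/3\le\zeta<1$.
\end{itemize}
Of the regularity of the model we retain only a uniform gradient bound, which is
part of (i) and is also used in the proof of \cite[Lemma B.3]{datres}: there is
$M>0$ such that\footnote{If (i) is read as asking only for a uniform Lipschitz
constant $M'$ of the gradient, then \eqref{eq:M} follows with the help of (ii).
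Indeed, (ii) gives $0\le p_\bth(y|x)\le A:=\alpha_2/(\alpha_1|\cY|)$, where $|\cY|$
is the reference measure of $\cY$. Taylor's formula on a coordinate segment of
length $1/2$ in $\Theta$ then gives
$|\partial_{\bth_j}p_\bth(y|x)|\le 2A+M'/4$.}
\begin{equation}\label{eq:M}
\|\nabla_\bth\,p_\bth(y|x)\|_1\le M\qquad
\text{for all }\bth\in\Theta,\ x\in\cX,\ y\in\cY.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:M}, \textup{(iv)} and $0<\zeta<1$, all of which hold under
\textup{(i)--(v)}. Set
\[
C=2(b+\Lambda M),\qquad H=2,\qquad K=2\zeta,\qquad n_0=2.
\]
Then, for every $n\ge1$ and $0<\e<1$,
\begin{equation}\label{eq:strong}
\PP(\Delta_n\ge C\e)\le H\,\e^{-d_\zeta(\e)}\exp(-Kn\e^2).
\end{equation}
In particular, for every $\gamma\in(0,1]$, $n\ge n_0$ and
$\e_n=\big(\frac{\log n}{\gamma n}\big)^{3/8}$,
\begin{equation}\label{eq:genbound}
\PP\Big(\sup_{\bth\in\Theta}|R(\bth)-R_n(\bth)|\ge C\e_n\Big)
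\le H\,\e_n^{-d_\zeta(\e_n)}\,n^{-K/\gamma}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:genbound} is the conclusion of \cite[Theorem 5.1]{datres}.
Definition \ref{def:2sED} gives a meaning to its right-hand side only for
$\e_n<1$. For $\e_n\ge1$ the left-hand side is zero, because $\Delta_n\le2b<C$.
Appendix \ref{app:proof} contains the proof of the theorem. The three remarks
below are not needed for it, and are proved in Appendix \ref{app:remarks}. In all
of them $0<\e_n<1$ is understood.

\begin{remark}\label{rem:rate}
Inequality \eqref{eq:genbound} remains true, with the same constants, if the
exponent $3/8$ in $\e_n$ is replaced by $1/2$. It fails for any exponent $q>1/2$,
whatever the constants, as soon as (iii) holds and some $\ell_\bth(X_1,Y_1)$ has
positive variance.
\end{remark}

\begin{remark}\label{rem:constants}
The constant $C$ need not depend on $M$. For \textit{any} $C>0$, both
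\eqref{eq:strong} and \eqref{eq:genbound} hold with
\begin{equation}\label{eq:anyC}
H=2^{d+1},\qquad K=\frac{\zeta\,C^2}{8b^2\log_2(2+2\Lambda M/C)},\qquad n_0=2.
\end{equation}
One may therefore use the very same $C$ as in \cite{datres}. The proof given there
has $H\ge4(3d)^{3d/2}$, and its $K$ decays polynomially in the gradient bound,
whereas \eqref{eq:anyC} loses only a logarithm. Moreover, in \eqref{eq:genbound}
the constant $K$ can be replaced by any $K'>K$ once $\e_n\le(K/K')^{3/2}$. A
smallness condition on the scale is also imposed in \cite[Lemma B.3]{datres}.
\end{remark}

\begin{remark}\label{rem:nofactor}
With $C$ and $\e_n$ as in Theorem \ref{thm:main}, one also has
\begin{equation}\label{eq:nofactor}
\PP(\Delta_n\ge C\e_n)\le 2^{d+1}\,n^{-2/\gamma}.
\end{equation}
Since $d_\zeta\ge0$, this gives \eqref{eq:genbound} with $H=2^{d+1}$ and $K=2$ for
all $\zeta\in[0,1)$. In particular it covers $\zeta=0$, the value used in the
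experiments of \cite{datres}.
\end{remark}

\section{Conclusions}

The generalization bound for the 2sED follows from Hoeffding's inequality on a
uniform grid and from the inequality $d_\zeta\ge\zeta d$. The exponent $3/8$ and
the threshold $\zeta\ge2/3$ come from the covering by Fisher balls, and they are
no longer present once that covering is avoided.

\medskip\noindent
\textbf{Limitations and Future perspectives.} We do not reprove the estimate of
Fisher covering numbers in \cite[Lemma B.2]{datres}. It is a separate geometric
statement, and it remains the motivation for Definition \ref{def:2sED}. Nor does
our argument bear on the experiments in \cite{datres}. It does show that a bound of
the form \eqref{eq:genbound}, with constants allowed to depend on $d$ and $M$,
holds whatever the Fisher spectrum is. To detect an effect of the spectrum on
generalization, one would need bounds in which this dependence is restricted.

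\appendix

\section{Proof of the generalization bound}\label{app:proof}

\begin{lemma}\label{lem:grid}
Assume \eqref{eq:M} and \textup{(iv)}. For all integers $m,n\ge1$ and all $t>0$,
\[
\PP\Big(\Delta_n\ge t+\frac{\Lambda M}{m}\Big)
\le 2m^d\exp\Big(-\frac{nt^2}{2b^2}\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:M} and (iv), the map $\bth\mapsto\ell_\bth(x,y)$ is
$\Lambda M$-Lipschitz for the norm $\|\cdot\|_\infty$, for every $(x,y)$. Hence
$R-R_n$ is $2\Lambda M$-Lipschitz, for every sample. Divide $\Theta$ into $m^d$
cubes of side $1/m$, and let $G$ be the set of their centers. Every point of
$\Theta$ lies within $\|\cdot\|_\infty$-distance $1/(2m)$ of $G$, so
\[
\Delta_n\le\max_{\bth\in G}|R(\bth)-R_n(\bth)|+\frac{\Lambda M}{m}\,.
\]
For fixed $\bth$, the variables $\ell_\bth(X_i,Y_i)$ are independent, take values
in $[0,2b]$ and have mean $R(\bth)$. Hoeffding's inequality (Lemma
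\ref{lem:hoeffding}) gives $\PP(|R(\bth)-R_n(\bth)|\ge t)\le2\exp(-nt^2/(2b^2))$.
Summing over the $m^d$ points of $G$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $0<\e<1$ and let $P:=\PP(\Delta_n\ge C\e)$. Apply Lemma \ref{lem:grid} with
$t=2b\e$ and $m=\lfloor1/\e\rfloor$. Since $1/(2\e)\le m\le1/\e$, we have
$t+\Lambda M/m\le C\e$ and $m^d\le\e^{-d}$. Therefore
\begin{equation}\label{eq:plain}
P\le2\,\e^{-d}\exp(-2n\e^2).
\end{equation}
Using in turn $0\le P\le1$, \eqref{eq:plain} and \eqref{eq:lower}, we find
\[
P\le P^\zeta\le2\,\e^{-\zeta d}\exp(-2\zeta n\e^2)
\le2\,\e^{-d_\zeta(\e)}\exp(-2\zeta n\e^2),
\]
which is \eqref{eq:strong}. If $\e_n<1$, then
$n\e_n^2\ge n\e_n^{8/3}=(\log n)/\gamma$, so \eqref{eq:strong} with $\e=\e_n$ gives
\eqref{eq:genbound}. If $\e_n\ge1$, the event in \eqref{eq:genbound} is empty.
\end{proof}

For reference, here is the one result quoted above.

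\begin{lemma}[{Hoeffding \cite[Theorem 2]{hoeffding}}]\label{lem:hoeffding}
If $\bar Z$ is the average of $n$ independent random variables with values in an
interval of length $w>0$, then
$\PP(|\bar Z-\E\bar Z|\ge t)\le2\exp(-2nt^2/w^2)$ for every $t>0$.
\end{lemma}

\section{Proofs of the remarks}\label{app:remarks}

\begin{proof}[Proof of Remark \ref{rem:rate}]
Let $\e_n=(\log n/(\gamma n))^q$. For $q=1/2$ we have
$\exp(-Kn\e_n^2)=n^{-K/\gamma}$, so the claim is \eqref{eq:strong}. Now let
$q>1/2$, take any $C,H,K>0$, and fix $0<\gamma<\min\{1,K/(qd)\}$. Since
$\sqrt n\,\e_n\to0$, the central limit theorem at a parameter with positive
variance gives $\PP(\Delta_n\ge C\e_n)\to1$. On the other hand,
\[
\e^{-d_\zeta(\e)}
=\e^{-\zeta d}\,\E_\bth\big[\det\big(I_d+\e^{\zeta-1}\hat F(\bth)^{1/2}\big)\big]
\le\e^{-d}\,\E_\bth\big[\det\big(I_d+\hat F(\bth)^{1/2}\big)\big],
\]
and the last expectation is finite because $\hat F$ is bounded by (iii). The
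right-hand side of \eqref{eq:genbound} is thus $O(n^{qd-K/\gamma})$, which tends
to $0$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:constants}]
Let $a:=\log_2(2+2\Lambda M/C)\ge1$. Apply Lemma \ref{lem:grid} with $t=C\e/2$ and
$m=\lceil2\Lambda M/(C\e)\rceil$. Then $t+\Lambda M/m\le C\e$ and
$m\le2^a/\e\le(2/\e)^a$, so
\[
\PP(\Delta_n\ge C\e)\le2\,(2/\e)^{ad}\exp\Big(-\frac{C^2n\e^2}{8b^2}\Big).
\]
Raising the right-hand side to the power $\zeta/a\in(0,1)$ and using
\eqref{eq:lower} gives \eqref{eq:strong} with the constants \eqref{eq:anyC}.
Inequality \eqref{eq:genbound} follows as before. For the claim about $K'$, note
that $K\e^2\ge K'\e^{8/3}$ whenever $\e\le(K/K')^{3/2}$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:nofactor}]
Raise the right-hand side of \eqref{eq:plain} to the power $s=\e^{2/3}\in(0,1)$
instead of $\zeta$. Since
$s\log(1/\e)=\frac32\,s\log(1/s)\le\frac{3}{2e}<\log2$, we have $\e^{-sd}\le2^d$.
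Hence $P\le2^{d+1}\exp(-2n\e^{8/3})$, and the choice $\e=\e_n$ gives
\eqref{eq:nofactor}.
\end{proof}

\end{document}
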